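# Existence of strong vector equilibria without separation theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short direct proof is given of the existence theorem of Bigi, Capătă and Kassay for the strong vector equilibrium problem. The hypotheses are the original ones, and the bifunction takes values in any real topological vector space ordered by a pointed convex cone with nonempty interior. Infinite dimensional separation is replaced by the minimization of a finite sum of squares, and Tychonoff's theorem is the only non-elementary tool. The known consequences for subconcavelike bifunctions on compact sets then follow without extracting subsequences, and hence without metrizability.

**Keywords:** strong vector equilibrium problems, existence of solutions, least squares, cone saddle points, vector variational inequalities

**AMS Subject Classification:** 49J35; 90C47

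## 1 Introduction

Equilibrium problems give a common format to optimization, saddle points and variational inequalities (see [2]). For nonempty sets $A$, $B$ and a bifunction $\psi:A\times B\to\mathbb R$, the scalar problem is

$$\text{find } \bar a\in A \text{ such that } \psi(\bar a,b)\ge 0 \text{ for all } b\in B. \tag{EP}$$

Now let $\varphi:A\times B\to Z$, where the real topological vector space $Z$ is ordered by a pointed convex cone $C$ with $\operatorname{int}C\neq\emptyset$. The *strong vector equilibrium problem* is

$$\text{find } \bar a\in A \text{ such that } \varphi(\bar a,b)\notin -C\setminus\{0\} \text{ for all } b\in B. \tag{VEP}$$

Kassay and Kolumbán [10] gave conditions for the solvability of $(EP)$ on abstract sets, and Capătă and Kassay [6] studied the weak vector problem. For $(VEP)$, Bigi, Capătă and Kassay [1, Theorem 3.1] proved existence under a finite covering condition, a generalized concavity condition and a positivity condition. Their proof, the only one known to us, applies Eidelheit's separation theorem in a power $Z^n$. Its decisive step is therefore the geometric Hahn–Banach theorem.

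We prove the same statement by working in the opposite direction. The proof in [1] assumes that no solution exists and has to produce linear functionals on $Z$ that violate the positivity condition. We start from the positivity condition and have to produce only finitely many real weights, to be inserted in the concavity condition. These weights are the residuals of a least squares problem, and one differentiation shows that they work. No separation, extension, minimax or fixed point theorem is used.

The ingredients are classical. Sums of squares of positive parts were used for matrix games by Brown and von Neumann [4], and Nikaidô [12] minimized such expressions to prove the minimax theorem (see Calder [5] for a recent account). The existence of the weights is an instance of a theorem of Bohnenblust, Karlin and Shapley [3] and Fan [8] on convex inequalities, although we prove it directly. Deriving facts about convex sets from minimax arguments also has a precedent in [11]. Our contribution is to apply the least squares device to normalized tuples of positive functionals, where it gives the whole theorem of [1].

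Section 2 fixes the notation and checks the one compactness property that is needed. Section 3 contains the proof, a comparison with the original argument and the consequences for compact sets. Section 4 briefly recovers applications to saddle points and variational inequalities.

## 2 Preliminaries

Let $Z$ and $C$ be as above. The space need not be Hausdorff or locally convex, and the cone need not be closed. With $Z^*$ the topological dual, put

$$C^*=\{z^*\in Z^*\mid z^*\ge0 \text{ on } C\},\qquad C^\sharp=\{z^*\in C^*\mid z^*>0\text{ on } C\setminus\{0\}\}.$$

We assume $Z\ne\{0\}$, since otherwise every point solves $(VEP)$, and we fix $c\in\operatorname{int}C$. Then $c\neq0$, because a cone that is a neighbourhood of $0$ is the whole space.

For $n\ge1$, consider the convex set

$$S_n=\{s=(s_1,\dots,s_n)\in (C^*)^n\mid s_1(c)+\dots+s_n(c)=1\}$$

with the topology of pointwise convergence on $Z$. The next lemma is the usual Alaoglu–Bourbaki argument.

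**Lemma 2.1** *The set $S_n$ is compact.*

**Proof.** A linear functional $\ell$ that is nonnegative on $C$ satisfies $|\ell|\le \ell(c)$ on the neighbourhood $V=(c-C)\cap(C-c)$ of $0$, so it is automatically continuous. Thus $S_n$ is defined in $(\mathbb R^Z)^n$ by closed conditions: linearity, nonnegativity on $C$ and the normalization. Since $V$ is absorbing, each coordinate $s_j(z)$ is bounded on $S_n$. Hence $S_n$ is a closed subset of a product of compact intervals, which is compact by Tychonoff's theorem. □

We write $r^+=\max\{r,0\}$. The function $r\mapsto (r^+)^2$ is differentiable on $\mathbb R$, with derivative $2r^+$.

The following notions are needed only for the consequences of the main theorem. Here $z\le_C z'$ means $z'-z\in C$.

**Definition 2.1** [6] *The bifunction $\varphi$ is $C$-subconcavelike in its first variable if, given $a_1,a_2\in A$, $t\in[0,1]$ and $l\in\operatorname{int}C$, some $a\in A$ satisfies*

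$$t\varphi(a_1,b)+(1-t)\varphi(a_2,b)\le_C\varphi(a,b)+l\quad\text{for all } b\in B.$$

*It is $C$-subconcavelike-subconvexlike if both $\varphi$ and $(b,a)\mapsto-\varphi(a,b)$ have this property.*

By induction, splitting $l$ in half at each step, the property extends to convex combinations of any finite number of points. The prefix $C$ is dropped when $Z=\mathbb R$ and $C=\mathbb R_+$.

## 3 Existence of strong solutions

The following is Theorem 3.1 of [1], with its hypotheses and conclusion unchanged.

**Theorem 3.1** *Let $C$ be a pointed convex cone with nonempty interior in a real topological vector space $Z$, and let $\varphi:A\times B\to Z$. Put $U_b=\{a\in A\mid\varphi(a,b)\in-C\setminus\{0\}\}$ and assume that:*

*(i) if the sets $U_b$, $b\in B$, cover $A$, then finitely many of them do;*

*(ii) given $a_1,\dots,a_m\in A$, weights $\lambda_1,\dots,\lambda_m\ge0$ with sum $1$ and $b_1,\dots,b_n\in B$, some $u^*\in C^\sharp$ satisfies*

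$$\min_{1\le j\le n}\sum_{i=1}^m\lambda_i u^*\big(\varphi(a_i,b_j)\big)\le\sup_{a\in A}\min_{1\le j\le n}u^*\big(\varphi(a,b_j)\big);$$

*(iii) whenever $b_1,\dots,b_n\in B$ and $z_1^*,\dots,z_n^*\in C^*$ are not all zero,*

$$\sup_{a\in A}\sum_{j=1}^n z_j^*\big(\varphi(a,b_j)\big)>0.$$

*Then $(VEP)$ has a solution.*

**Proof.** The solutions are the points lying in no $U_b$. By (i), it suffices to fix $b_1,\dots,b_n\in B$ and find a point outside $U_{b_1}\cup\dots\cup U_{b_n}$.

The compact convex set $S_n$ is nonempty, since $C^\sharp\ne\emptyset$ by (ii). For $a\in A$, consider the continuous affine function

$$g_a(s)=\sum_{j=1}^n s_j\big(\varphi(a,b_j)\big),\qquad s\in S_n.$$

By (iii) the open sets $\{g_a>0\}$ cover $S_n$, so finitely many of them do, say those given by $a_1,\dots,a_m$.

Let $\bar s$ minimize $\sum_{i}\big(g_{a_i}(s)^+\big)^2$ over $S_n$, and put $r_i=g_{a_i}(\bar s)^+$. By the choice of the $a_i$, some $r_i$ is positive. At $\bar s$, the derivative of this sum along the segment towards any $s\in S_n$ is $2\sum_i r_i\big(g_{a_i}(s)-g_{a_i}(\bar s)\big)$, and it is nonnegative by minimality. Therefore

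$$\sum_{i=1}^m r_i\,g_{a_i}(s)\ \ge\ \sum_{i=1}^m r_i^2\ >\ 0\quad\text{for all } s\in S_n. \tag{1}$$

Let $u^*\in C^\sharp$ be given by (ii) for the weights $\lambda_i=r_i/(r_1+\dots+r_m)$. Taking in (1) the tuple with $u^*/u^*(c)$ in place $j$ and zeros elsewhere, we get

$$\sum_{i=1}^m\lambda_i u^*\big(\varphi(a_i,b_j)\big)>0\quad\text{for } j=1,\dots,n.$$

By (ii), some $a\in A$ then satisfies $u^*(\varphi(a,b_j))>0$ for every $j$. Since $u^*\le0$ on $-C$, this point lies in no $U_{b_j}$. □

The use of (i) and the final sign test are shared with [1], and the simplification lies between them. The original proof runs two nested arguments by contradiction. It shows that a convex hull in $Z^n$ misses $(C\setminus\{0\})^n$ and separates the two sets. It then needs the separating level to be zero and the components of the functional to be positive. The separation theorem, in turn, rests on the Minkowski functional and the Hahn–Banach extension theorem. All of this is replaced by Lemma 2.1 and the derivation of (1).

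If separation is taken for granted, the argument of [1] can be condensed to a similar length. The gain is that the proof above leaves no convexity argument inside a quoted theorem. We make no claim of weaker set-theoretic axioms, as Tychonoff's theorem is itself a choice principle.

One might hope to shorten the proof further by fixing a single $u^*$ and treating $u^*\circ\varphi$ as a scalar problem. However, the functional in (ii) may vary with the points and the weights, which is why (1) is proved for all $s$ at once. Such a shortcut would make no use of $\operatorname{int}C\neq\emptyset$, and the next example shows that the theorem fails without this assumption.

**Example 3.1** Let $Z=\ell^2$ and let $C$ be the cone of nonnegative sequences, whose interior is empty. Put $w=(2^{-p})_{p\ge1}$, and let $c_{00}$ be the space of finitely supported sequences. Take $A=\{1,2\}\times c_{00}\times(0,\infty)$, $B=\{1,2\}$ and

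$$\varphi\big((k,x,t),b\big)=\begin{cases}x-tw,&\text{if } b=k,\\ -tw,&\text{if } b\ne k.\end{cases}$$

The choice $b\neq k$ shows that $(VEP)$ has no solution. Condition (i) holds because $B$ is finite.

In (ii), the right-hand side is nonnegative for every $u^*$, as one sees by taking $x=0$ and $t\downarrow0$. The vector $\sum_i\lambda_i\varphi(a_i,b_1)$ has the form $x-tw$ with $x\in c_{00}$ and $t>0$, so one of its coordinates is negative. Increasing that coordinate of $w$ sufficiently gives a functional $u^*\in C^\sharp$ for which the left-hand side is negative. Thus (ii) holds.

In (iii), choose $k$ such that $y^*=\sum_{j:\,b_j=k}z_j^*\ne0$. At $a=(k,x,1)$ the sum in (iii) differs from $y^*(x)$ by a constant, so its supremum is $+\infty$. Thus (iii) holds too.

The remaining existence theorems of [1] are obtained there by solving perturbed problems and passing to a convergent subsequence. This limit can be avoided by making the perturbation part of the variable $b$. The result is a form of Fan's minimax theorem [7], with the non-strict inequality in place of the strict one in Corollary 3.2 of [1] (see also [10]).

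**Corollary 3.1** *Let $A$ be a compact topological space, and let $\psi:A\times B\to\mathbb R$ be upper semicontinuous and subconcavelike in its first variable. Assume that*

$$\sup_{a\in A}\sum_{j=1}^n\mu_j\psi(a,b_j)\ge0 \tag{2}$$

*for all $b_1,\dots,b_n\in B$ and all $\mu_1,\dots,\mu_n\ge0$ with sum $1$. Then $(EP)$ has a solution.*

**Proof.** Apply Theorem 3.1 with $Z=\mathbb R$, $C=\mathbb R_+$, the set $B\times(0,\infty)$ in place of $B$, and

$$\varphi\big(a,(b,\varepsilon)\big)=\psi(a,b)+\varepsilon.$$

The sets $U_{(b,\varepsilon)}$ are open, so (i) holds. Given points $a_i$, weights $\lambda_i$ and $\delta>0$, subconcavelikeness provides $a\in A$ with $\sum_i\lambda_i\varphi(a_i,\cdot)\le\varphi(a,\cdot)+\delta$. This gives (ii) with $u^*$ the identity. In (iii) the multipliers can be rescaled to weights $\mu_j$ with sum $1$, and by (2) the supremum is then at least $\sum_j\mu_j\varepsilon_j>0$.

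Hence some $\bar a$ satisfies $\psi(\bar a,b)+\varepsilon\ge0$ for all $b\in B$ and all $\varepsilon>0$, so it solves $(EP)$. □

**Theorem 3.2** *Let $A$ be a compact topological space, let $e^*\in C^\sharp$, and let $\varphi$ be $C$-subconcavelike-subconvexlike. Assume that, for every $b\in B$, the function $e^*(\varphi(\cdot,b))$ is upper semicontinuous and has nonnegative supremum on $A$. Then $(VEP)$ has a solution.*

**Proof.** Taking $l=\delta c/e^*(c)$ in Definition 2.1 shows that $\psi=e^*\circ\varphi$ is subconcavelike-subconvexlike. In particular, given points $b_j$, weights $\mu_j$ and $\delta>0$, some $b\in B$ satisfies $\psi(\cdot,b)\le\sum_j\mu_j\psi(\cdot,b_j)+\delta$. The supremum in (2) is therefore at least $-\delta$ for every $\delta>0$, so (2) holds.

Corollary 3.1 gives $\bar a$ with $e^*(\varphi(\bar a,b))\ge0$ for all $b$. As $e^*$ is negative on $-C\setminus\{0\}$, the point $\bar a$ solves $(VEP)$. □

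This statement contains both Theorem 3.2 and Theorem 3.3 of [1], the latter by giving $A$ the weak topology. It therefore also contains the result of Gong [9] recovered there. Neither metrizability nor weak sequential compactness is involved.

## 4 Strong saddle points and variational inequalities

We use the same bifunctions as in Sections 4 and 5 of [1]. For $f:X\times Y\to Z$, a pair $(\bar x,\bar y)$ is a *strong $C$-saddle point* if

$$f(x,\bar y)-f(\bar x,\bar y)\notin C\setminus\{0\}\quad\text{and}\quad f(\bar x,y)-f(\bar x,\bar y)\notin-C\setminus\{0\}$$

for all $x\in X$ and $y\in Y$.

**Theorem 4.1** *Let $X$ and $Y$ be nonempty compact topological spaces, and let $f$ be $C$-subconcavelike-subconvexlike. Assume that, for some $e^*\in C^\sharp$, the function $e^*\circ f$ is upper semicontinuous in its first variable and lower semicontinuous in its second. Then $f$ has a strong $C$-saddle point.*

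**Proof.** On $A=B=X\times Y$, put $\varphi\big((x,y),(u,v)\big)=f(x,v)-f(u,y)$. Applying Definition 2.1 to each term with $l/2$ shows that $\varphi$ is $C$-subconcavelike-subconvexlike. Moreover, $e^*(\varphi(\cdot,b))$ is upper semicontinuous and vanishes at $b$. Theorem 3.2 gives a solution $(\bar x,\bar y)$ of $(VEP)$, and the choices $v=\bar y$ and $u=\bar x$ give the two required relations. □

The cone semicontinuity assumed in Theorem 4.1 of [1] implies the scalar semicontinuity above, so that theorem holds without metrizability.

Finally, let $A$ be a convex subset of a topological vector space $E$, and let $F$ map $A$ into the continuous linear operators from $E$ to $Z$. The map $F$ is *$C$-monotone* if $\langle F(b)-F(a),b-a\rangle\in C$ for all $a,b\in A$. It is *hemicontinuous* if $t\mapsto\langle F(a+t(b-a)),b-a\rangle$ is continuous at $0^+$ for all $a,b\in A$.

**Theorem 4.2** *Let $A$ be nonempty, compact and convex, let $C^\sharp\neq\emptyset$, and let $F$ be $C$-monotone and hemicontinuous. Then some $\bar a\in A$ satisfies $\langle F(\bar a),b-\bar a\rangle\notin-C\setminus\{0\}$ for all $b\in A$.*

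**Proof.** Fix $e^*\in C^\sharp$ and put $\psi(a,b)=e^*(\langle F(b),b-a\rangle)$, which is continuous and affine in $a$. At the convex combination $a=\sum_j\mu_jb_j$, monotonicity gives

$$\sum_j\mu_j\psi(a,b_j)\ge\sum_j\mu_j e^*\big(\langle F(a),b_j-a\rangle\big)=0.$$

By Corollary 3.1, some $\bar a$ satisfies $\psi(\bar a,\cdot)\ge0$. We conclude by Minty's classical argument: evaluate at $\bar a+t(b-\bar a)$, divide by $t$ and let $t\downarrow0$. This yields $e^*(\langle F(\bar a),b-\bar a\rangle)\ge0$, and the claim follows since $e^*\in C^\sharp$. □

Theorem 5.2 of [1] assumes that $C$ has a base, which is equivalent to $C^\sharp\ne\emptyset$ when $Z$ is Hausdorff and locally convex.
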